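# Verifying Nearly MDS Storage Without Common Randomness by Communicating a Square-Root Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the nodes of a coded storage system must transmit for a trusted verifier to locate adversarial errors when the nodes have little or no common randomness. A file of $kB$ bits is stored on $n$ nodes, any $k$ of which determine it, with $n>k$ fixed. Each node sends one hash of what it actually stores and receives no challenge. The verifier may fail with probability $1/3$. Without common randomness, linear hashes of a linear MDS code need $\Omega(B^{k/(k+1)})$ bits per node. Our main result is that changing the code removes this barrier. For every fixed $\epsilon>0$ there is a code storing $(1+\epsilon)B$ bits per node for which, with $s$ common random bits, hashes of $O(\sqrt{B/2^s}+1)$ bits locate up to $\lfloor(n-k)/2\rfloor$ errors. This is optimal up to a constant factor among all codes and all hashes. We also construct, for every $n>k$, a nonlinear code that is exactly MDS and is verified with $O(B^{2/3}\log^{1/3}B)$ bits per node and no common randomness.

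## I. INTRODUCTION

The redundancy that protects a distributed storage system against failures can also expose corrupted data. Dikaliotis, Dimakis and Ho [1] showed that this takes very little communication. If all nodes of a linear $(n,k)$ maximum distance separable (MDS) code project their contents on the same random vector, the projections form a codeword of the same code. A verifier can then locate up to $t_1=\lfloor(n-k)/2\rfloor$ erroneous nodes from a logarithmic number of bits.

The scheme rests on common randomness, which must be drawn after the errors are introduced. The second theorem of [1] reduces it to a logarithmic number of bits, which the verifier could broadcast. This leaves open what verification costs with fewer common bits, or with none. The question arises whenever nodes report over a one-way channel, with no fresh challenge.

To see the difficulty, let $k$ nodes store $B$ bits each and let one more store their XOR. Any $k$ of the $k+1$ strings are independent, so a linear check needs all $k+1$ nodes to choose the same projection. Without coordination, they can encode their strings with a good linear code, arrange the result in a $(k+1)$-dimensional cube, and each send a random slice in a different direction. The slices meet in one random point, at a cost of $O(B^{k/(k+1)})$ bits per node. For a code with $k=10$ this is little better than sending the data.

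*Our contribution:* We show that this cost is unavoidable for linear MDS codes with linear hashes, but that it is not the price of MDS reliability. For suitable codes over the integers, every parity check reduces to tests involving only two nodes, and two nodes can meet by the birthday paradox.

Throughout, $n>k\ge1$ are fixed and $B$ is large. A code has *overhead* $\Delta$ if it stores a file of $kB$ bits using at most $B+\Delta$ bits per node, and any $k$ nodes determine the file. A scheme is *valid* if, with probability at least $2/3$, it locates up to $t_1$ errors and detects up to $n-k$. Section II gives the details.

*Theorem 1:* Fix $\epsilon>0$. There is an $(n,k)$ code with overhead $\epsilon B$ that has, for every $s\ge0$, a valid scheme with $s$ bits of common randomness and hash length
$$O\big(\sqrt{B/2^s}+1\big).$$
Conversely, for every $(n,k)$ code of any overhead, every valid scheme with $s$ bits of common randomness has hash length $\Omega(\sqrt{B/2^s}+1)$.

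So, up to constants, a code of almost optimal rate is as cheap to verify as plain replication. The constant in the upper bound depends on $\epsilon$. The next theorem covers smaller overheads, down to none.

*Theorem 2:* The following hold without common randomness.

a) For $B^{2/3}\le\Delta\le B$, there is an $(n,k)$ code with overhead $\Delta$ and a valid scheme with hash length $O\big(B\sqrt{(\log B)/\Delta}\big)$.

b) There is a nonlinear $(n,k)$ MDS code, over an alphabet of size between $2^B$ and $2^{B+1}$, with a valid scheme of hash length $O(B^{2/3}\log^{1/3}B)$.

Neither exponent depends on $k$. Linear schemes, which include those of [1], behave differently.

*Theorem 3:* Consider an $(n,k)$ code that is linear over a finite field, with any sub-packetization and overhead at most $B/(k2^{n+1})$. Every valid scheme with linear hashes and $s$ bits of common randomness has hash length
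$$\Omega\big((B/2^s)^{k/(k+1)}\big).$$
The constant does not depend on the field.

For $s=0$, Theorem 1 therefore beats every such scheme by a power of $B$ when $k\ge2$. Theorem 2b does so at no cost in rate when $k\ge3$. Two-node tests also suit quantum messages, which restore the logarithmic cost of [1].

*Corollary 1:* For fixed $\epsilon$, the code of Theorem 1 has a valid scheme in which each node sends $O(\log B)$ qubits, with no common randomness or entanglement.

Our setting is the simultaneous message model. For two replicas the problem is equality testing, whose private-coin cost is $\Theta(\sqrt B)$ [2], [3], [4]; see [5] for many replicas. The converse in Theorem 1 adapts the argument of Babai and Kimmel [4]. Montealegre, Rapaport and Valenzuela [6] study the XOR check with $r\ge8$ players and prove a lower bound of $\Omega(\min\{B/r,r\})$ qubits per player. They also obtain the exponent $1-1/r$ for a related search problem. These works take the relation being tested as given, whereas we design it.

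The closest work on the coding side is that on polytope codes [7], [8], [9]. The idea that pairwise inner products of integer packets certify the linear relations among them is due to those papers, as is attaching the inner products to the packets [9]. They use it to resist adversaries when whole packets are compared. Related geometry appears in [10], [11]. What we add is a way to make these comparisons from short, independently chosen hashes, and a way to carry the inner products inside an exactly MDS code. The latter uses piggybacking [12], and the piggyback plays the role of the prover's message in the inner product protocol of [13]. Reducing the common randomness by sampling follows Newman [14].

## II. MODEL

The file has $kB$ bits. An adversary who knows the file, the code and the scheme changes the contents of $t$ nodes. Afterwards, the nodes and the verifier receive a common uniform string $\omega\in\{0,1\}^s$, and each may toss private coins. Each node sends one message of at most $c$ bits, where $c$ is the *hash length*. As in [1], a node computes its hash correctly from what it now stores.

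The verifier outputs a set of nodes or the word "error". The scheme is *valid* if, for every file and every error pattern, the following holds with probability at least $2/3$:

- if $t\le t_1$, the output is the set of erroneous nodes;
- if $t_1<t\le n-k$, the output is not the empty set.

When $s=0$, a majority vote over $O(\log B)$ repetitions lowers the failure probability to $1/(kB)$, as in [1]. Our converses use only the cases $t=0$ and $t=1$.

A code over an alphabet $\mathcal A$ is MDS if it has $|\mathcal A|^k$ codewords and any $k$ symbols determine the codeword. A hash is *linear* if the node uses $\omega$ and its coins to choose a matrix, and sends the product of that matrix with its content. In Theorem 3 the matrix is revealed to the verifier for free.

Logarithms are to base 2, and implicit constants may depend on $n$, $k$ and $\epsilon$. A prime, as in $x_i'$, denotes what is stored after the attack. All our codes evaluate a polynomial of degree less than $k$ at $1,\dots,n$. For a set $\Lambda$ of $k+1$ nodes and $i\in\Lambda$, put
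$$a_{\Lambda,i}=\frac{(n-1)!}{\prod_{j\in\Lambda\setminus\{i\}}(i-j)} .$$
This is a nonzero integer dividing $(n-1)!$. By Lagrange interpolation, values $(x_i)_{i\in\Lambda}$ lie on a polynomial of degree less than $k$ if and only if
$$\sum_{i\in\Lambda}a_{\Lambda,i}\,x_i=0. \tag{1}$$
This holds over $\mathbb Q$, and also modulo any integer coprime to $n!$.

*Lemma 1:* Suppose that, with probability at least $2/3$, the verifier accepts every $(k+1)$-set with no erroneous node and rejects every $(k+1)$-set with exactly one. Then there is a valid scheme with the same hashes.

*Proof:* Find a largest set $J$ with $|J|\ge n-t_1$ all of whose $(k+1)$-subsets are accepted. Output its complement, or "error" if there is no such set.

If $t\le t_1$, the set of correct nodes qualifies. Any qualifying set contains at least $n-2t_1\ge k$ correct nodes, and hence no erroneous one. If $1\le t\le n-k$, then $k$ correct nodes and one erroneous node form a rejected set, so the output is not empty. ∎

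## III. PAIRWISE HASHES

### A. Illustrating example

Let $k$ nodes store vectors $x_1,\dots,x_k$ of $L$ integers with $b$ bits each. Let the last node store their sum $x_{k+1}$ over the integers. This costs only about $\log k$ extra bits per entry. The parity check holds exactly when
$$\|x_1'+\dots+x_k'-x_{k+1}'\|^2=\sum_{i,j}\pm\langle x_i',x_j'\rangle$$
vanishes, and each term on the right involves at most two nodes. Arrange the coordinates in a square. A random row from node $i$ and a random column from node $j$ meet in a uniformly random coordinate. Thus $O(\sqrt L)$ bits per node estimate every inner product to within a small multiple of $L$.

An error in one coordinate would escape such an estimate. We therefore reserve a small fraction of the storage for a check that each node applies to itself. Every error that passes this check has squared norm $\Omega(L)$.

### B. General case

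*Proof of Theorem 1:* We may assume $\epsilon\le1$. Put $\delta=\epsilon/8$ and $a=\lceil\log(kn^{k-1})\rceil$. Choose a constant integer $b>1/\delta$ so large that
$$0<\frac{a+b}{b-2\delta(a+b+1)}\le1+\frac\epsilon2 .$$
This is possible because the ratio tends to $1/(1-\epsilon/4)$. Let $R=2^{a+b}$ and let $p$ be a prime with $R<p<2R$.

*The code.* Let $L$ be the least integer with
$$bL-(2\delta L+1)(a+b+1)\ge B .$$
At most $2^Lp^{\delta L}<p^{2\delta L}$ vectors of $\mathbb F_p^L$ have weight below $\delta L$. By a union bound, some matrix $H$ over $\mathbb F_p$ with $\lceil2\delta L\rceil$ rows has no nonzero vector of this kind in its kernel. By the pigeonhole principle, there is an $h$ for which
$$\mathcal X=\{u\in\{0,\dots,2^b-1\}^L:\ Hu\equiv h \pmod p\}$$
has at least $2^{bL}p^{-\lceil2\delta L\rceil}\ge2^B$ elements.

Represent the file by $u_0,\dots,u_{k-1}\in\mathcal X$. Node $i$ stores the integer vector
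$$x_i=\sum_{l=0}^{k-1}i^l\,u_l\ \in\{0,\dots,R-1\}^L. \tag{2}$$
Any $k$ nodes determine the file by interpolation. Each stores $(a+b)L\le(1+\epsilon/2)B+O(1)\le(1+\epsilon)B$ bits.

*The local check.* Node $i$ sends one bit saying whether $Hx_i'\equiv(\sum_l i^l)h\pmod p$. Correct nodes pass. Suppose that an erroneous node passes, and let $e=x_i'-x_i$. Then $He\equiv0$, and the entries of $e\neq0$ are smaller than $p$ in absolute value. Hence
$$e\text{ has at least }\delta L\text{ nonzero entries.} \tag{3}$$

*The hash.* Lemma 2 below, with $\eta=1/(6n)$, gives $m=O(\sqrt{L/2^s}+1)$ and an $m\times m$ array $T_\omega$ of coordinates for each $\omega$. With probability at least $5/6$ over $\omega$, the support of every error satisfying (3) contains at least a fraction $\delta/2$ of the entries of $T_\omega$.

Each node privately chooses a random row and a random column of $T_\omega$. It sends their indices and the corresponding entries of $x_i'$. The row of node $i$ meets the column of node $j$ at a uniform position, also when $i=j$. The verifier thus obtains an unbiased sample, lying in $[0,R^2]$, of
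$$\Gamma_{ij}=\frac1{m^2}\sum_{l\in T_\omega}x_i'(l)\,x_j'(l).$$

Let $A=\max_\Lambda\sum_i|a_{\Lambda,i}|$. By Hoeffding's inequality, a constant number of repetitions with the same $\omega$ estimates every $\Gamma_{ij}$ to within $\delta/(5A^2)$, with probability at least $5/6$. Each node sends $O(m)$ bits.

*The test.* For each $(k+1)$-set $\Lambda$, the verifier now knows
$$Q_\Lambda=\sum_{i,j\in\Lambda}a_{\Lambda,i}a_{\Lambda,j}\Gamma_{ij}=\frac1{m^2}\sum_{l\in T_\omega}\Big(\sum_{i\in\Lambda}a_{\Lambda,i}\,x_i'(l)\Big)^2$$
to within $\delta/5$. It accepts $\Lambda$ if all its nodes pass the local check and the estimate is below $\delta/4$.

If $\Lambda$ has no erroneous node, then $Q_\Lambda=0$ by (1). Suppose it has exactly one, node $i$, which passes the local check. Then the inner sum is the integer $a_{\Lambda,i}e(l)$, so $Q_\Lambda\ge\delta/2$. Lemma 1 gives a valid scheme.

*The converse.* The first $k$ nodes determine $kB$ bits, so some node $i$ has at least $2^B$ possible contents. The other nodes together have $2^{O(nc)}$ possible messages.

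Fix a content $v$ of node $i$ and a value of $\omega$, and sample $O(nc)$ independent messages of node $i$. For each message of the other nodes, consider the probability that the verifier outputs the empty set. By Hoeffding's inequality and a union bound, some sample approximates all these probabilities to within $1/7$. Describe $v$ by one such sample for each $\omega$. The description has $O(2^snc^2)$ bits.

Suppose that $v\ne v'$ have the same description, and take a codeword with $x_i=v$. Replacing $v$ by $v'$ creates one error, yet changes the probability of an empty output by at most $2/7<1/3$. This contradicts validity. The descriptions are therefore distinct, and $2^snc^2=\Omega(B)$. Finally, $c\ge1$ is clearly necessary. ∎

*Lemma 2:* Let $m^2>8(L/2^s+1)/(\eta\delta)$. There are $m\times m$ arrays $T_\omega$, $\omega\in\{0,1\}^s$, with entries in $\{1,\dots,L\}$ and the following property. For every set $Z$ of at least $\delta L$ coordinates, fewer than $\eta2^s$ arrays have less than a fraction $\delta/2$ of their entries in $Z$.

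*Proof:* Choose all entries independently and uniformly. By the Chernoff bound, a given array is bad for a given $Z$ with probability at most $e^{-\delta m^2/8}$. So the probability that some $Z$ has at least $\eta2^s$ bad arrays is at most
$$2^L\,2^{2^s}\,e^{-\eta2^s\delta m^2/8}<1. \qquad∎$$

*Proof of Corollary 1:* Node $i$ sends its local check bit, the number $\|x_i'\|^2$, and a constant number of copies of
$$|\psi_i\rangle=\frac1{\sqrt L}\sum_{l=1}^L|l\rangle\Big(y_l|0\rangle+\sqrt{1-y_l^2}\,|i\rangle\Big),\qquad y_l=\frac{x_i'(l)}R .$$
For $i\ne j$ we have $\langle\psi_i|\psi_j\rangle=\langle x_i',x_j'\rangle/(LR^2)\ge0$. Swap tests estimate these overlaps to any constant accuracy, as in quantum fingerprinting [15], [16]. The verifier applies the test above, with $Q_\Lambda$ averaged over all $L$ coordinates. ∎

## IV. SMALL AND ZERO OVERHEAD

The construction above pays a constant number of bits for each integer entry. To pay less we use a few very long integers. Estimates are then useless, so the inner products are stored and checked exactly.

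The checks are done by Lemma 3 at the end of this section. It says that if each node holds $O(L)$ integers of $O(d)$ bits, then a constant number of identities, each involving at most two nodes, can be decided with hashes of $O(L\sqrt{d\log d})$ bits.

*Proof of Theorem 2a:* Let $d=\lfloor\Delta/C\rfloor$ for a large constant $C$, and let $L=\lceil B/d\rceil$. Note that $L\le d$ for large $B$. Represent the file by $u_0,\dots,u_{k-1}\in\{0,\dots,2^d-1\}^L$. Node $i$ stores $x_i=\sum_li^lu_l$ and the $k$ integers
$$g_{i,l}=\langle x_i,u_l\rangle,\qquad 0\le l<k.$$
This takes $B+O(d+L)$ bits, which is at most $B+\Delta$ if $C$ is large enough. Any $k$ nodes determine the file.

For every ordered pair $(i,j)$, including $i=j$, the verifier uses Lemma 3 to decide whether
$$\langle x_i',x_j'\rangle=\sum_{l=0}^{k-1}j^l\,g'_{i,l}. \tag{4}$$
It accepts a $(k+1)$-set if (4) holds for all its ordered pairs. Sets of correct nodes are accepted.

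Suppose that $\Lambda$ is accepted and that all its nodes other than $i$ are correct. Put $e=x_i'-x_i$. We show that node $i$ is correct too.

- For each of the $k$ nodes $j\in\Lambda\setminus\{i\}$, identity (4) for $(j,i)$ gives $\langle x_j,e\rangle=0$. Since $x_i$ is a rational combination of these $x_j$, also $\langle x_i,e\rangle=0$.
- For the same $j$, identity (4) for $(i,j)$ now gives $\sum_lj^lg'_{i,l}=\langle x_i,x_j\rangle=\sum_lj^lg_{i,l}$. This holds at $k$ points, so $g'_{i,l}=g_{i,l}$ for all $l$.
- Identity (4) for $(i,i)$ then gives $\|x_i+e\|^2=\|x_i\|^2$. As $\langle x_i,e\rangle=0$, we get $e=0$.

Lemma 1 applies. The hash length is $O(L\sqrt{d\log d})=O(B\sqrt{(\log B)/\Delta})$. ∎

For an exactly MDS code there is no room to store the inner products, or even the unreduced sums. We instead add them to a short second part of the code, which the verifier downloads in full.

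*Proof of Theorem 2b:* Let $d=\lceil B^{2/3}\log^{1/3}B\rceil$, and let $P$ be the least integer above $2^d$ with $P\equiv1\pmod{n!}$. We identify $\mathbb Z_P$ with $\{0,\dots,P-1\}$, and take all inner products over the integers.

*Certificates.* Let $L\le d$. Suppose that $x=(x_1,\dots,x_n)$, with $x_i\in\mathbb Z_P^L$, consists of the evaluations modulo $P$ of a polynomial of degree less than $k$. By (1), each $(k+1)$-set $\Lambda$ has an integer *carry vector*
$$\kappa_\Lambda=\frac1P\sum_{i\in\Lambda}a_{\Lambda,i}\,x_i,$$
whose entries are bounded by a constant. The *certificate* $\sigma(x)$ lists, in a fixed format, all the vectors $\kappa_\Lambda$, all the numbers $\langle x_i,x_j\rangle$, and all the numbers $\langle x_i,\kappa_\Lambda\rangle$. It has at most $C_0d$ bits, for a constant $C_0$.

*The code.* Put $L=\lfloor(B-C_0d)/\log P\rfloor$, so that $1\le L\le d$ for large $B$. Let $P_1$ be the least positive integer with $P_1\equiv1\pmod{n!}$ and $P^LP_1\ge2^B$. Then
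$$2^{C_0d}\le P_1\le2^{O(d)},\qquad 2^B\le P^LP_1\le2^{B+1}.$$
In particular, a certificate can be regarded as an element of $\mathbb Z_{P_1}$.

The alphabet is $\mathbb Z_P^L\times\mathbb Z_{P_1}$. The message consists of $u_l\in\mathbb Z_P^L$ and $v_l\in\mathbb Z_{P_1}$ for $0\le l<k$. Node $i$ stores
$$x_i=\sum_{l<k}i^lu_l \bmod P,\qquad w_i=\sum_{l<k}i^lv_l+i^k\sigma(x)\bmod P_1. \tag{5}$$
Any $k$ nodes determine the $u_l$, then $\sigma(x)$, and then the $v_l$. So the code is MDS.

*The hash.* Node $i$ sends $w_i'$ and the hash of $x_i'$ given by Lemma 3. The length is
$$O\big(d+L\sqrt{d\log d}\big)=O(B^{2/3}\log^{1/3}B).$$

*Certified sets.* For each $(k+1)$-set, the verifier interpolates the values $w_i'$ by a polynomial of degree at most $k$. Its coefficient of degree $k$ is a *candidate*, unless it does not have the format of a certificate. There are a constant number of candidates, and they do not depend on any coins. A candidate *certifies* a set $J$ of at least $k+1$ nodes if:

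1. its claimed values of $\langle x_i,x_j\rangle$ for $i,j\in J$, and of $\langle x_i,\kappa_\Lambda\rangle$ for $i\in J$ and all $\Lambda$, are right for the stored vectors $x_i'$ and the claimed vectors $\kappa_\Lambda$;
2. for each $\Lambda\subseteq J$, expanding $\|\sum_{i\in\Lambda}a_{\Lambda,i}x_i-P\kappa_\Lambda\|^2$ with the claimed values gives zero.

The verifier computes condition 2 directly and decides condition 1 by Lemma 3. Assume that all these decisions are right, which has probability at least $2/3$.

If $J$ is certified, then $\sum_{i\in\Lambda}a_{\Lambda,i}x_i'=P\kappa_\Lambda$ for all $\Lambda\subseteq J$. Hence the vectors $x_i'$, $i\in J$, lie on one polynomial of degree less than $k$ modulo $P$. If $J$ contains all $n$ nodes, then the carries and inner products are all determined by $x'$, and the candidate equals $\sigma(x')$.

*The decision.* The verifier takes a largest certified set $J$ with $|J|\ge n-t_1$. Let $f=n-|J|$.

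- If $f=0$, it subtracts $i^k$ times the certifying candidate from each $w_i'$. It seeks a polynomial of degree less than $k$ that disagrees with the results in at most $t_1$ places, and outputs those places.
- If $f\ge1$, it seeks a polynomial of degree at most $k$ that disagrees with $(w_i')_{i\in J}$ in at most $t_1-f$ places. It outputs those places and the nodes outside $J$.

If any search fails, it outputs "error". An empty output means that the stored state has the form (5), so it is a codeword. This cannot happen when $1\le t\le n-k$.

Now let $t\le t_1$, and let $J_0$ be the set of nodes with $x_i'=x_i$. At least $k+1$ nodes are correct, so $\sigma(x)$ is a candidate, and it certifies $J_0$. Any certified set of size at least $n-t_1$ contains $k$ nodes of $J_0$, and therefore lies in $J_0$. Thus $J=J_0$.

If $f=0$, the certifying candidate is $\sigma(x)$. The verifier then decodes at most $t_1$ errors in a code of distance $n-k+1$, and succeeds. If $f\ge1$, at most $t_1-f$ nodes of $J$ have a wrong $w_i'$. Polynomials of degree at most $k$ form a code of distance $n-f-k$ on $J$, and
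$$2(t_1-f)\le n-k-2f<n-f-k.$$
So decoding succeeds again. In both cases the output is the set of erroneous nodes. ∎

*Lemma 3:* Suppose that each node holds $O(L)$ integers of $O(d)$ bits. Consider a constant number of integer polynomials, each in the numbers held by at most two nodes and each with a value of $O(d)$ bits. The polynomials are known to the verifier and do not depend on the coins. With hashes of $O(L\sqrt{d\log d})$ bits and no common randomness, the verifier can decide which values are zero. All its decisions are right with probability at least $2/3$.

*Proof:* A nonzero integer of $O(d)$ bits has $O(d/\log d)$ distinct prime factors. Choose $m=O(\sqrt{d/\log d})$ so that at most half of the first $m^2$ primes divide any such integer. Each of these primes has $O(\log d)$ bits. Arrange them in a square.

Each node sends the residues of its numbers modulo all the primes in one random row and one random column. Any two nodes then have a uniformly random prime in common, and the verifier evaluates their polynomials modulo that prime. A nonzero value is exposed with probability at least $1/2$. A constant number of repetitions suffices. ∎

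## V. LINEAR HASHES

Let the file be $u\in\mathbb F_q^{kN}$, where $N=B/\log q$. Let $W_i$ be the space of linear functionals of $u$ that node $i$ can compute, and write $W_I=\sum_{i\in I}W_i$. For subspaces $X$ and $P$, write $\dim_PX=\dim((X+P)/P)$.

We prove a bound for every linear code, in terms of the locality of one node. For $r\ge1$, put
$$Y=\sum_{I\subseteq\{2,\dots,n\},\ |I|\le r-1}W_1\cap W_I,\qquad D=\dim_YW_1 .$$
Thus $D$ measures the part of node 1 that is not generated by checks with fewer than $r$ other nodes. We show that linear hashes of $c$ *symbols* that detect every error at node 1 must satisfy
$$c=\Omega\big((D/2^s)^{r/(r+1)}\big). \tag{6}$$

*Proof of Theorem 3:* We first prove (6). We may assume $D\ge1$, and then $c\ge1$. Fix $\omega$. The hashes correspond to independent random subspaces $H_i\subseteq W_i$ of dimension at most $c$. Put
$$\tau=\lceil(2^{n+1}c)^{1/r}\rceil,\qquad X=W_1\cap(H_2+\dots+H_n).$$
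Apply Lemma 4 below with $I=\emptyset$, $J=\{2,\dots,n\}$ and $Q=0$. It gives a fixed subspace $P$ with $Y\subseteq P\subseteq W_1$ and
$$\dim_YP\le2^{n-1}(n-1)\tau c,\qquad \mathbb E\dim_PX\le2^{n-1}c\,\tau^{1-r}.$$

Let $V_j$ be the sum of $j$ independent copies of $H_1$. The quantity $\dim_{P+V_j}X$ is nonnegative and nonincreasing in $j$. So one of its first $\tau$ decrements has expectation at most $2^{n-1}c\tau^{-r}\le1/4$. Fixing the earlier copies gives a subspace $V\subseteq W_1$ of dimension at most $\tau c$ with
$$\mathbb E\big[\dim_{P+V}X-\dim_{P+V+H_1}X\big]\le1/4 .$$
The difference is at least 1 whenever $H_1\cap X\not\subseteq P+V$.

Let $P^*$ be the sum of the spaces $P+V$ over all $\omega$. Then $\dim_YP^*\le2^sn2^n\tau c$, and
$$\mathbb P\big[H_1\cap(H_2+\dots+H_n)\subseteq P^*\big]\ge3/4. \tag{7}$$

Suppose that $2^sn2^n\tau c<D$. Then there is a vector $v$ on which $P^*$ vanishes but $W_1$ does not. Choose the file $u$ uniformly, and let node 1 store its share of $u+v$. This is a single error.

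Fix coins for which the event in (7) holds. There is then a vector $v'$ that agrees with $v$ on $H_1$ and is annihilated by $H_2+\dots+H_n$. The hashes are exactly those of the error-free file $u+v'$, which is also uniform. So the verifier's views with and without the error are within total variation distance $1/4$. Validity requires distance at least $1/3$. Hence $2^sn2^n\tau c\ge D$, which is (6).

Now take $r=k$ and overhead $\epsilon B$, where $\epsilon\le1/(k2^{n+1})$. Each $W_i$ has dimension at most $(1+\epsilon)N$, and any $k$ of them span a space of dimension $kN$. It follows that $\dim W_1\ge N-k\epsilon N$, and that $\dim(W_1\cap W_I)\le k\epsilon N$ whenever $1\notin I$ and $|I|\le k-1$. Therefore
$$D\ge N-(1+2^{n-1})k\epsilon N\ge N/2 .$$
Multiplying (6) by $\log q\ge1$ gives the stated bound in bits. ∎

*Lemma 4:* Let $H_j\subseteq W_j$, $2\le j\le n$, be independent random subspaces of dimension at most $c$, and let $\tau\ge1$ be an integer. Let $I,J\subseteq\{2,\dots,n\}$ be disjoint, with $|I|\le r-1$, and write $H_J=\sum_{j\in J}H_j$. For every fixed subspace $Q$ there is a fixed subspace $P$ with $Y\subseteq P\subseteq W_1$ such that
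$$\dim_YP\le2^{|J|}\big(\dim Q+|J|\tau c\big),$$
$$\mathbb E\dim_P\big(W_1\cap(W_I+Q+H_J)\big)\le2^{|J|}c\,\tau^{|I|+1-r}.$$

*Proof:* We use induction on $|J|$. If $J=\emptyset$ or $|I|=r-1$, take $P=Y+(W_1\cap(W_I+Q))$. Since $W_1\cap W_I\subseteq Y$, we have $\dim_YP\le\dim Q$. Adding $H_J$ enlarges the intersection with $W_1$ by at most $|J|c$ dimensions, which gives the second bound.

Otherwise, choose $j\in J$ and put $J'=J\setminus\{j\}$. For $V\subseteq W_j$, define
$$X(V)=W_1\cap(W_I+Q+H_{J'}+V),$$
and let $\beta=2^{|J'|}c\,\tau^{|I|+1-r}$. The induction hypothesis for $(I\cup\{j\},J',Q)$ gives a space $P'$ with
$$\mathbb E\dim_{P'}X(W_j)\le\tau\beta .$$

Add $\tau$ independent copies of $H_j$ to $V=0$, one at a time. The quantity $\dim_{P'}X(V)$ is nondecreasing and never exceeds $\dim_{P'}X(W_j)$. So some increment has expectation at most $\beta$. Fixing the earlier copies gives a subspace $V$ of dimension at most $\tau c$ with
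$$\mathbb E\big[\dim_{P'}X(V+H_j)-\dim_{P'}X(V)\big]\le\beta .$$

The induction hypothesis for $(I,J',Q+V)$ gives a space $P''$ with $\mathbb E\dim_{P''}X(V)\le\beta$. Put $P=P'+P''$. Passing to a quotient cannot increase the codimension of $X(V)$ in $X(V+H_j)$. Hence
$$\dim_PX(H_j)\le\dim_PX(V+H_j)\le\dim_{P''}X(V)+\big[\dim_{P'}X(V+H_j)-\dim_{P'}X(V)\big],$$
and the right side has expectation at most $2\beta$, as required. Adding the two inductive bounds on $\dim_YP'$ and $\dim_YP''$ gives the bound on $\dim_YP$. ∎

Theorem 1 determines the order of the hash length for every fixed positive relative overhead and every amount of common randomness. We have not proved that Theorem 2 is optimal. For the best exactly MDS code with $k\ge2$ and no common randomness, our results place the exponent between $1/2$ and $2/3$. Theorem 3 makes no claim about nonlinear hashes of linear codes.
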